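# A SHORT PROOF OF LINEAR PROGRAMMING DUALITY FOR LONG RUN AVERAGE OPTIMAL CONTROL WITH COMPACT STATE AND CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finlay, Gaitsgory, and Lebedev proved that, for compact state and control sets, the linear programming problem associated with deterministic long run average optimal control has no duality gap, and that it is infeasible exactly when a strict Liapunov function exists. We give a short proof of their theorem for continuous dynamics and cost. Compactness of the space of probability measures selects finitely many constraints. Their squares are added to the cost, and one derivative at a minimizer of the sum yields the required dual function. No separation, extension, or minimax theorem is used. Given a sequence of test functions with dense span, the same computation produces near optimal dual functions from finite-dimensional quadratic programs.

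**Key words.** long run average optimal control, occupational measures, linear programming, duality, quadratic penalty

**AMS subject classifications.** 49N15, 90C05, 90C46

## 1. Introduction.

Occupational measures turn problems of optimal control into infinite-dimensional linear programming problems (LPPs). This reformulation has been developed for stochastic systems (see, e.g., [1]) and for deterministic ones (see [3], [7], [8], [9], [19]). For deterministic long run average problems, the basic duality result is Theorem 4.1 of Finlay, Gaitsgory, and Lebedev [7]. It identifies the optimal value of the LPP with the best lower bound provided by smooth subsolutions of the Hamilton–Jacobi–Bellman equation, and it characterizes the case in which the LPP is infeasible.

The proof in [7] applies a separation theorem twice, in $l_1$ and in $\mathbb R\times l_1$. Results of the same kind have been obtained from Sion's minimax theorem (see [18]) and from the Hahn–Banach and Riesz theorems (see [10] and the discussion in [2, section 1]).

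In this paper we derive all three parts of the theorem from one lemma, whose proof consists of taking a finite subcover and differentiating a quadratic polynomial in one variable. The only result quoted is weak compactness of the probability measures on a compact metric space, which [7] already uses to state the LPP as a minimum.

The ingredients have a history. Quadratic penalties go back to Courant [5], and McShane [15] used them to prove multiplier rules. The closest earlier work is that of Korman, McCann, and Seis [14]. They prove duality for finite-dimensional LPPs and for capacity constrained transport by reading the dual variable off the minimizer of a quadratically penalized problem. Nikaidô [16] proved a minimax theorem by varying the minimizer of a squared violation (see also Calder [4]). Reduction to finitely many functions by compactness is standard in minimax theory [6], [12], and variation toward a point mass is familiar from optimal design [11].

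What we add is to let the finite subcover choose the penalty. Since the test functions form a vector space, this one step supplies both the constraints to be penalized and their weights. There is then no need for a norm on the infinite system of constraints, a penalty parameter, or a limit of penalized minimizers. The feasible and infeasible cases are handled together.

Section 2 introduces the LPP. Section 3 states the duality theorem (Theorem 3.1) and the lemma behind it (Lemma 3.2), and compares the argument with earlier ones. Section 4 gives two consequences for approximating problems (Corollary 4.1 and Proposition 4.2), and section 5 contains an example. The proofs are in sections 6 and 7. The proof of Theorem 3.1 does not depend on sections 4, 5, and 7.

## 2. Preliminaries: The linear programming problem.

Let $U$ be a nonempty compact metric space, let $Y\subset\mathbb R^m$ be nonempty and compact, and put $Z=U\times Y$. Let $f:Z\to\mathbb R^m$ and $g:Z\to\mathbb R$ be continuous. These data describe the problem of minimizing the long run average of $g(u,y)$ along solutions of $\dot y=f(u,y)$ that stay in $Y$.

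Denote by $\mathcal P$ the set of Borel probability measures on $Z$ and by $\delta_z$ the unit mass at $z$. Write

$$\langle q,\gamma\rangle=\int_Z q\,d\gamma,\qquad q\in C(Z),\quad \gamma\in\mathcal P .$$

We give $\mathcal P$ the weakest topology in which all the maps $\gamma\mapsto\langle q,\gamma\rangle$ are continuous. Since $Z$ is a compact metric space, *$\mathcal P$ is compact in this topology* (see [20, Theorem 6.5]).

Let $C^1$ be the space of continuously differentiable real functions on $\mathbb R^m$. Define a linear map $A:C^1\to C(Z)$ and a set of measures $W$ by

$$A\phi(u,y)=(\phi'(y))^Tf(u,y),\qquad W=\{\gamma\in\mathcal P:\ \langle A\phi,\gamma\rangle=0\ \ \forall\phi\in C^1\}.\tag{2.1}$$

The LPP under study is

$$G_*=\min_{\gamma\in W}\langle g,\gamma\rangle ,\tag{2.2}$$

with $G_*=\infty$ if $W$ is empty. If $W$ is nonempty, the minimum is attained and finite, because $W$ is closed in $\mathcal P$.

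When $f$ is also Lipschitz in $y$ and $W$ is nonempty, $G_*$ is the optimal long run average cost over relaxed controls (see [7, section 3]). We use neither this interpretation nor the Lipschitz condition.

## 3. Dual problem and the duality theorem.

The problem dual to (2.2) is

$$\mu_*=\sup_{\psi\in C^1}\ \min_{z\in Z}\,\{g(z)+A\psi(z)\}.\tag{3.1}$$

For $\gamma\in W$ and $\psi\in C^1$ we have $\min_Z(g+A\psi)\le\langle g+A\psi,\gamma\rangle=\langle g,\gamma\rangle$. Hence

$$\mu_*\le G_*,\tag{3.2}$$

an inequality that also holds when $W$ is empty.

**Theorem 3.1** ([7, Theorem 4.1]). *Under the assumptions of section 2, the following hold.*

(i) *$\mu_*<\infty$ if and only if $W\ne\emptyset$.*

(ii) *If $\mu_*<\infty$, then $\mu_*=G_*$.*

(iii) *$\mu_*=\infty$ if and only if some $\psi\in C^1$ satisfies*

$$\max_{(u,y)\in U\times Y}(\psi'(y))^Tf(u,y)<0.\tag{3.3}$$

All three parts follow from the next lemma, in which $W$ may be empty.

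**Lemma 3.2.** *Let $g\in C(Z)$ and $c\in\mathbb R$ satisfy $\langle g,\gamma\rangle>c$ for every $\gamma\in W$. Then there is $\psi\in C^1$ such that $g+A\psi>c$ everywhere on $Z$.*

The lemma and the theorem are proved in section 6.

**Remark 3.3.** The proof compares with the three routes mentioned in the introduction as follows.

(a) *Separation.* The proof in [7, section 9] fixes a normalized sequence with dense span in $C^1$ and maps $\mathcal P$ onto a compact subset of $l_1$. Using the duality of $l_1$ and $l_\infty$, it separates once for (i) and again for (ii), and it then rules out a zero multiplier of the cost. None of these steps occurs in section 6.

(b) *Minimax.* The argument given in [18] for uncontrolled systems carries over to (2.2). It quotes Sion's theorem [17] for the equality

$$\inf_{\gamma\in\mathcal P}\sup_{\psi\in C^1}\langle g+A\psi,\gamma\rangle=\sup_{\psi\in C^1}\inf_{\gamma\in\mathcal P}\langle g+A\psi,\gamma\rangle .$$

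The two sides are $G_*$ and $\mu_*$, so the quoted theorem carries the whole difficulty. The elementary minimax proofs in [12] and [13] need a compactness reduction, a lemma about two functions, and an induction on the number of functions. We keep the compactness reduction and replace the other two steps by one derivative.

(c) *Extension.* Here one constructs a dominating sublinear functional, extends a linear functional to $C(Z)$ by the Hahn–Banach theorem, and checks that the extension is given by a feasible probability measure (cf. [10, sections 3 and 6]). Our proof extends nothing, and it gives $\psi$ by a formula. The Riesz theorem enters only through the textbook proof that $\mathcal P$ is compact.

For a continuous map of a compact space into itself there is also a direct proof by time averaging, reproduced in [2, section 1]. It relies on every point having a single forward orbit that stays in the space. A controlled system with a state constraint need not have this property.

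## 4. Approximating problems and their duals.

Fix a sequence $\phi_1,\phi_2,\ldots$ in $C^1$, and let $E_N$ be the span of its first $N$ terms. Define $W_N$, $G_N$, and $\mu_N$ by replacing $C^1$ with $E_N$ in (2.1), (2.2), and (3.1).

**Corollary 4.1** ([7, Theorem 5.2]). *Theorem 3.1 holds with $E_N$, $W_N$, $G_N$, $\mu_N$ in place of $C^1$, $W$, $G_*$, $\mu_*$.*

The formula for $\psi$ also yields approximate solutions of (3.1). For this we need the following assumption, which the monomials satisfy.

**Assumption 1.** For every $\phi\in C^1$, the gradient $\phi'$ is a uniform limit on $Y$ of gradients of functions in $\bigcup_N E_N$.

Fix a product metric on $Z$. Call a finite set $Z_\Delta\subset Z$ a *$\Delta$-grid* if every point of $Z$ is within distance $\Delta$ of it. Let $\gamma_{N,\Delta}$ be any minimizer of

$$J_N(\gamma)=\langle g,\gamma\rangle+N\sum_{i=1}^N\langle A\phi_i,\gamma\rangle^2\tag{4.1}$$

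over the probability measures on $Z_\Delta$. This is a convex quadratic program on a simplex, so it always has a solution. Put

$$\psi_{N,\Delta}=2N\sum_{i=1}^N\langle A\phi_i,\gamma_{N,\Delta}\rangle\,\phi_i .\tag{4.2}$$

**Proposition 4.2.** *Let Assumption 1 hold, and let $c<\mu_*$ be a real number. There are $N_0$ and numbers $\Delta_N>0$, $N\ge N_0$, such that*

$$\min_Z\,(g+A\psi_{N,\Delta})>c$$

*for every $N\ge N_0$ and every $\Delta$-grid with $\Delta\le\Delta_N$. In particular, $\mu_N\to\mu_*$ as $N\to\infty$, whether or not $\mu_*$ is finite.*

Both statements are proved in section 7.

**Remark 4.3.** The convergence $\mu_N\to\mu_*$ is Theorem 5.6 of [7]. Proposition 6.3 of [7] constructs approximate dual solutions from linear programs on a grid, under the additional hypothesis that $A\psi\le0$ on $Z$ forces $\psi'=0$ on $Y$. The functions (4.2) come from quadratic programs instead, and they do not require that hypothesis.

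## 5. An example.

Let $U$ be a single point, $Y=[-1,1]$, $f(y)=y^2$, and $g(y)=y$. The test function $\phi(y)=y$ shows that $W=\{\delta_0\}$, so $G_*=0$. No $\psi\in C^1$ attains this value in (3.1), since $y+\psi'(y)y^2<0$ for small negative $y$. The additional hypothesis in Remark 4.3 fails for $\psi(y)=-y$.

Take $0<s\le1$ and penalize the single constraint $\langle y^2,\gamma\rangle=0$ with the weight $K=1/(4s^3)$. With $r=\langle y^2,\gamma\rangle^{1/2}$,

$$\langle y,\gamma\rangle+K\langle y^2,\gamma\rangle^2\ \ge\ -r+\frac{r^4}{4s^3}\ \ge\ -\frac{3s}{4},$$

and equality holds for $\gamma=\delta_{-s}$. As in (4.2), set $\psi(y)=2K\langle y^2,\delta_{-s}\rangle\,y=y/(2s)$. Then

$$g(y)+A\psi(y)=\frac{(y+s)^2}{2s}-\frac s2\ \ge\ -\frac s2 .$$

These lower bounds tend to $G_*$ as $s\to0$.

## 6. Proofs for section 3.

**Proof of Lemma 3.2.** *Step 1.* The open sets

$$O_\eta=\{\gamma\in\mathcal P:\ \langle g,\gamma\rangle+\langle A\eta,\gamma\rangle^2>c\},\qquad\eta\in C^1,$$

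cover $\mathcal P$. Indeed, $W\subset O_0$ by hypothesis. If $\gamma\notin W$, then $\langle A\eta,\gamma\rangle\ne0$ for some $\eta$, and $\gamma\in O_{k\eta}$ for large $k$. By compactness, finitely many sets $O_{\eta_1},\dots,O_{\eta_n}$ cover $\mathcal P$. Therefore

$$J(\gamma):=\langle g,\gamma\rangle+\sum_{i=1}^n\langle A\eta_i,\gamma\rangle^2>c\qquad\forall\gamma\in\mathcal P.\tag{6.1}$$

*Step 2.* Let $\bar\gamma$ minimize the continuous function $J$ on $\mathcal P$, and put

$$a_i=\langle A\eta_i,\bar\gamma\rangle,\qquad\psi=2\sum_{i=1}^n a_i\eta_i .$$

For any $z\in Z$, the polynomial

$$J\big((1-t)\bar\gamma+t\delta_z\big)=(1-t)\langle g,\bar\gamma\rangle+t\,g(z)+\sum_{i=1}^n\big((1-t)a_i+t\,A\eta_i(z)\big)^2$$

attains its minimum over $t\in[0,1]$ at $t=0$. Its derivative there is nonnegative, which gives

$$g(z)+A\psi(z)\ \ge\ \langle g,\bar\gamma\rangle+2\sum_{i=1}^n a_i^2\ \ge\ J(\bar\gamma).\tag{6.2}$$

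By (6.1), $J(\bar\gamma)>c$. $\square$

**Proof of Theorem 3.1.** Lemma 3.2 applies to every real $c<G_*$, so $\mu_*\ge G_*$. Together with (3.2), this gives $\mu_*=G_*$, the value $\infty$ included. Since $G_*<\infty$ exactly when $W\neq\emptyset$, parts (i) and (ii) follow.

If $\mu_*=\infty$, then $W$ is empty. Lemma 3.2 then applies with the zero function in place of $g$ and with $c=0$. It gives $\psi$ with $A\psi>0$ on the compact set $Z$, so $-\psi$ satisfies (3.3). Conversely, if $\psi$ satisfies (3.3), then $\langle A\psi,\gamma\rangle<0$ for all $\gamma\in\mathcal P$. Hence $W$ is empty and $\mu_*=\infty$. This proves (iii). $\square$

## 7. Proofs for section 4.

**Proof of Corollary 4.1.** Inequality (3.2) and the proofs in section 6 use $C^1$ only as a vector space on which $A$ is linear with values in $C(Z)$. They apply unchanged to $E_N$. $\square$

**Proof of Proposition 4.2.** The open sets $\{\gamma\in\mathcal P:J_N(\gamma)>c\}$ increase with $N$. Each contains $W$, since $c<\mu_*\le G_*$. If $\gamma\notin W$, then Assumption 1 and the boundedness of $f$ imply that $\langle A\phi_i,\gamma\rangle\ne0$ for some $i$, and so $J_N(\gamma)\to\infty$. These sets therefore cover $\mathcal P$. By compactness there is $N_0$ such that

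$$m_N:=\min_{\mathcal P}J_N>c\qquad\forall N\ge N_0 .$$

Fix $N\ge N_0$. The derivation of (6.2), with $Z_\Delta$ in place of $Z$ and with $\eta_i=\sqrt N\phi_i$ for $i=1,\dots,N$, shows that

$$g+A\psi_{N,\Delta}\ \ge\ J_N(\gamma_{N,\Delta})\ \ge\ m_N\qquad\text{on }Z_\Delta.\tag{7.1}$$

The coefficient of $\phi_i$ in (4.2) is at most $2N\max_Z|A\phi_i|$ in absolute value, whatever the grid and the minimizer. The functions $g+A\psi_{N,\Delta}$ are thus uniformly equicontinuous on $Z$. Choose $\Delta_N>0$ so that each of them varies by less than $m_N-c$ between points at distance at most $\Delta_N$. For $\Delta\le\Delta_N$, inequality (7.1) then gives $g+A\psi_{N,\Delta}>c$ on all of $Z$.

Finally, $\Delta$-grids exist for every $\Delta>0$ because $Z$ is compact, and $\psi_{N,\Delta}\in E_N$. Hence $c<\mu_N\le\mu_*$ for $N\ge N_0$. Since $c<\mu_*$ was arbitrary, $\mu_N\to\mu_*$. $\square$
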